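# The Limits of Causal Features in Strategic Classification: A Sharp Threshold under Unbounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When users adapt to a classifier, an institution may prefer to reward only the features that cause the outcome. Góis et al. (2026) proved that such causal classifiers are optimal for every large enough adaptation budget $\delta$, provided the noise in the outcome is bounded. We show how far this extends to unbounded noise by solving the logistic–Gaussian model of their experiments, for large $\delta$, over all classifiers. First, under Euclidean cost the answer depends on one number: the ratio $\rho$ between the spreads of the spurious and causal features. Above an explicit threshold $\rho_*\approx1.61$, causal classifiers are asymptotically optimal. Below it they lose a factor $\exp(\Theta(\sqrt\delta))$, which we determine up to a constant. This happens even when the spurious feature is independent of everything else. Second, linear classifiers obtain none of this gain, and $L_1$ is the only $L_p$ cost under which it never appears. Finally, every near-optimal classifier takes the same share of the users' utility, which can approach one third.

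## 1 INTRODUCTION

People who are classified may respond by improving the features that cause their outcome, or by gaming features that do not. It is natural to expect that an institution should ignore the second kind once people are willing to change enough. Góis et al. (2026) made this precise. Their Theorem 4.6 concerns continuous monotone scores and $L_p$ costs. It assumes that a bounded move can take any agent with an ambiguous outcome to a point where the outcome is surely positive. A causal classifier then has zero error at all large budgets. The authors name this boundedness as a limitation and leave optimality inside ambiguous regions to future work.

The assumption fails in the stochastic model of their own experiments, which has Gaussian features and a logistic outcome. We find the optimal post-adaptation error in that model.

The usual argument for keeping a spurious feature is that it carries information about a confounder. Here that information turns out to be worth at most a constant factor. A spurious feature has a second and much larger use, which is to sort agents by what they are willing to do. The institution can offer a costly gaming route that appeals mainly to rare agents with poor causal features, and then demand more improvement from everyone else. We construct such a classifier and prove a matching lower bound over all classifiers. The two bounds locate the exact point at which causal classifiers stop being optimal.

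## 2 RELATED WORK

Strategic classification was formalized by Hardt et al. (2016). Kleinberg and Raghavan (2019) and Miller et al. (2020) separated gaming from improvement. The latter observe that a non-causal feature can induce improvement when costs are complementary. In our model, moving a spurious feature never lowers the total cost of reaching a given causal value. Horowitz and Rosenfeld (2023) and Kaur et al. (2026) weigh the predictive value of features against their manipulability, whereas our gap needs no predictive value.

Closest to this paper is Góis et al. (2026), whose model and question we adopt. Attias et al. (2025) also obtain zero error from conservative classifiers when agents improve. Ahmadi et al. (2022) design linear and non-linear rules for agents who can both game and improve. Shrivastava et al. (2026) study learning with single-index outcomes, linear classifiers and one-sided $L_1$ costs. Trachtenberg and Rosenfeld (2025) describe the geometry of responses to non-linear classifiers when labels are fixed. We know of no earlier determination of the optimal large-budget error over all classifiers with unbounded noise.

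The idea that wasteful actions can sort agents comes from economics (Spence, 1973; Nichols and Zeckhauser, 1982). Yang (2021) asks when such actions belong in an optimal mechanism, and Perez-Richet and Skreta (2022) show that optimal tests can induce falsification. Our lower bound combines incentive constraints along a path of agents, in the spirit of Rochet (1987). Our contribution is the optimal path and classifier for this multidimensional problem, and the threshold they yield.

## 3 SETTING

An agent has features $x=(x_c,x_s)\in\mathbb R\times\mathbb R^k$, with $k\ge1$. We call the causal coordinate of a point its **height**. The data follow
$$X_c\sim\mathcal N(0,\sigma^2),\qquad X_s=m(U)+\xi,\qquad \xi\sim\mathcal N(0,\Sigma).$$
Here $U,X_c,\xi$ are independent and $\Sigma\succ0$. An agent who ends at height $a$ has outcome
$$Y\sim\mathrm{Bernoulli}\big(g(a+b(U))\big),\qquad g(t)=1/(1+e^{-t}).$$
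The latent $U$ is arbitrary, and $m,b$ are bounded measurable functions. Any positive slope in the logit reduces to slope one by rescaling the features and the budget together.

Taking $k=1$ and $U$ Bernoulli gives the stochastic model in Section 7 of Góis et al. (2026). Absorbing the logistic noise into the latent variable makes the outcome deterministic, so bounded ambiguity is the only hypothesis of their theorem that fails. Taking $m=0$ makes $X_s$ pure noise.

A **classifier** is a closed acceptance set $A\subseteq\mathbb R^{1+k}$. It is **causal** if $A=A_c\times\mathbb R^k$ and **linear** if it is a halfspace. An agent within distance $\delta$ of $A$ moves to a nearest point of $A$ and is accepted. All others stay and are rejected. Ties follow any measurable rule, and distances are Euclidean unless stated otherwise.

Let $L(A;\delta)$ be the probability that the decision differs from the post-adaptation outcome. Write $L^*(\delta)$, $L_{\rm causal}(\delta)$ and $L_{\rm lin}(\delta)$ for its infimum over all, causal and linear classifiers. We fix the model and let $\delta\to\infty$. The notation $f\sim f'$ means $f/f'\to1$, and $f\asymp f'$ means that the ratio stays between positive constants. Throughout,
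$$Z=\sigma\sqrt{2\delta},\qquad \rho=\frac{\sqrt{\lambda_{\min}(\Sigma)}}{\sigma},\qquad \Lambda(\delta)=\mathbb E\big[e^{-b(U)}\big]\,e^{-\delta+Z-2\sigma^2}.$$

**Main idea.** An agent accepted at height $a$ is misclassified with probability about $e^{-a}$, so the institution wants a high threshold. It cannot go much beyond $\delta-Z$, because false negatives among agents with very low $x_c$ would then dominate the loss. Yet these agents are so rare that accepting them at a lower height would do no harm.

Suppose we accept a lower height together with a long move in $x_s$. A deficit in $x_c$ has little effect on the Euclidean cost of a sideways move, so this offer attracts the agents with large deficits. It also attracts agents who happen to start with a large $|x_s|$. The ratio $\rho$ decides which effect wins.

## 4 OPTIMALITY OF CAUSAL CLASSIFIERS UNDER UNBOUNDED NOISE

We begin with the two restricted families.

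**Theorem 4.1.** (Causal and linear error) *For every $\rho>0$, $\;L_{\rm causal}(\delta)\sim L_{\rm lin}(\delta)\sim\Lambda(\delta)$.* Proof in Appendix C.3.

The unrestricted optimum is governed by one integral.

**Definition 4.2.** (Critical ratio) Let
$$F_\rho(\tau)=1-\tau+\frac{\rho^2\tau^2}{1+\tau},\qquad I(\rho)=\int_0^1\sqrt{F_\rho(\tau)}\,d\tau,\qquad \kappa=\min\{1,I(\rho)\}.$$
The function $I$ increases continuously and strictly from $I(0)=2/3$ to infinity. The critical ratio $\rho_*$ is the solution of $I(\rho_*)=1$.

Numerically $\rho_*\approx1.61$. The proofs use only $\rho_*>\sqrt2$, which holds because $F_{\sqrt2}<1$ on $(0,1)$.

**Theorem 4.3.** (Sharp threshold) *For every $\rho>0$,*
$$L^*(\delta)\asymp\exp\big(-\delta+\kappa\,\sigma\sqrt{2\delta}\big).$$
*Moreover:*

1. *If $\rho>\rho_*$, then $L_{\rm causal}(\delta)/L^*(\delta)\to1$.*
2. *If $\rho<\rho_*$, then $L_{\rm causal}(\delta)/L^*(\delta)\asymp\exp\big((1-I(\rho))\,\sigma\sqrt{2\delta}\big)\to\infty$.*

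Proof in Appendix C.3.

Part 1 extends causal optimality, in asymptotic form, beyond bounded ambiguity. Part 2 shows where the extension ends: below $\rho_*$, the disadvantage of causal classifiers grows without bound as agents adapt more.

Neither $\kappa$ nor $\rho_*$ depends on $m$ or $b$. In fact our lower bounds hold conditionally on each value of $U$. An institution that observed the confounder would therefore gain at most a constant factor over $L^*$.

By Theorem 4.1, a search over linear classifiers, such as the one used by Góis et al. (2026), cannot reveal the gap. The gap is present even in ordinary logistic regression.

**Corollary 4.4.** (Isotropic features) *Let $X\sim\mathcal N(0,\sigma^2I_d)$ with $d\ge2$, and let the outcome probability be $g(\langle w,x\rangle)$ with $|w|=1$. Then $L_{\rm lin}/L^*\asymp\exp\big((3-2\sqrt2)\,\sigma\sqrt{2\delta}\big)$.*

Indeed, after a rotation this is the case $\rho=1$, where $F_1(\tau)=1/(1+\tau)$ and $I(1)=2\sqrt2-2$.

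We now describe a classifier that attains the optimal order when $\rho\le\rho_*$. For $\theta\in[0,\pi/2]$, put
$$s(\theta)=\sqrt{1-\cos\theta},\qquad N(\theta)=\sqrt{\sin^2\theta+\rho^2\cos^2\theta},$$
$$\beta_\rho(\theta)=\int_0^\theta s(\psi)N(\psi)\,d\psi=\int_{\cos\theta}^1\sqrt{F_\rho(\tau)}\,d\tau.$$
The last equality is the substitution $\tau=\cos\psi$.

**Definition 4.5.** (Screening classifier) Let $v$ be a unit eigenvector of $\Sigma$ for its smallest eigenvalue. For a constant $K$, let
$$r(\varphi)=T+Z\beta_\rho(|\varphi|)+K|\varphi|,\qquad T=\delta-I(\rho)Z-2\sigma^2-K\pi/2.$$
The classifier $A^{\rm scr}_\delta$ accepts $x$ when the planar point $(x_c,\langle v,x_s\rangle)$ has polar angle $\varphi\in[-\pi/2,\pi/2]$ and radius at least $r(\varphi)$.

Its boundary is close to a half circle of radius $\delta$. The term $Z\beta_\rho$ is a surcharge for gaming. It is just large enough that only a fraction of about $e^{-\delta(1-\cos\varphi)}$ of the agents choose angle $\varphi$ or more. This rarity offsets their loss of height.

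The lower bound shows that no smaller surcharge works. Near each point of a suitable curve in the Gaussian tail, a classifier with small error must send some agent to a sufficient height. That agent must prefer its destination to every accepted point at a larger angle, and these preferences force the surcharge. Integrated up to a right angle, it equals $I(\rho)Z$. A purely sideways move saves the weakest relevant agents $Z$, so screening pays when $I(\rho)<1$.

## 5 ROBUSTNESS TO THE BUDGET AND THE COST

The causal classifier of Góis et al. (2026) keeps its guarantee when agents adapt more than expected. The screening classifier does too.

**Proposition 5.1.** (Larger budgets) *There are constants $K,C$ such that, for all large $\delta$ and every $\delta'\ge\delta$,*
$$L(A^{\rm scr}_\delta;\delta')\le C e^{-\delta+I(\rho)Z}.$$
Proof in Appendix A.2.

Next consider $k=1$, $\Sigma=\sigma_s^2$ and the weighted cost $(\mu_c\,\Delta x_c^2+\mu_s\,\Delta x_s^2)^{1/2}$. Rescaling coordinates gives $\rho=(\sigma_s/\sigma)\sqrt{\mu_s/\mu_c}$. Thus causal classifiers are furthest from optimal when gaming is *cheap*. Góis et al. (2026, Appendix D.1) find that cheap gaming favors causal classifiers among those fitted before adaptation. The conclusion reverses for an institution that anticipates adaptation and minimizes error.

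Their theorem covers every $L_p$ cost. With logistic noise, it extends to all $\rho$ for only one of them. The error of a causal classifier does not depend on $p$, so $\Lambda$ remains the benchmark.

**Proposition 5.2.** (Other norms)

1. *Under $L_1$ cost, $L^*(\delta)\sim\Lambda(\delta)$ for every $\rho$.*
2. *Let $1<p\le\infty$, $k=1$ and $\omega=1-2^{1-p}$. If $\rho\le\omega/10$, then under $L_p$ cost $L^*(\delta)=O\big(\Lambda(\delta)e^{-\omega Z/20}\big)$.*

Proof in Appendix D.

## 6 INCENTIVE ALIGNMENT

Accuracy against strategic agents can come at their expense (Milli et al., 2019). Here the expense can be computed. The mean utility of the agents is $V(A)=\mathbb E\,(\delta-\operatorname{dist}(X,A))_+$.

**Proposition 6.1.** (Utility under near-optimal classifiers) *If $L(A_\delta;\delta)=O(L^*(\delta))$, then $V(A_\delta)=\kappa Z+O(1)$. If $A'_\delta$ is causal and $L(A'_\delta;\delta)=O(L_{\rm causal}(\delta))$, then $V(A'_\delta)=Z+O(1)$. Consequently*
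$$V(A'_\delta)-V(A_\delta)=\log\frac{L_{\rm causal}(\delta)}{L^*(\delta)}+O(1).$$
Proof in Appendix E.

Moving from the best causal classifier to any near-optimal one removes a share $1-\kappa+o(1)$ of the agents' utility, and $1-\kappa\to1/3$ as $\rho\to0$. Góis et al. (2026) also charge agents a long-term penalty $\delta_2$ for a false positive. Both classifiers above have exponentially small error, so no penalty polynomial in $\delta$ changes this comparison.

## 7 CONCLUSION

In the logistic–Gaussian model with Euclidean cost, causal classifiers are asymptotically optimal above $\rho_*$ and lose an unbounded factor below it. The reason is that gaming sorts agents, so a feature can be valuable without being either causal or predictive.

Our results concern large budgets and ratios of small errors. They assume deterministic classifiers and an outcome that depends on one linear index. The leading constant of $L^*$ for $\rho\le\rho_*$, and the exact thresholds for other norms, remain open.

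---

# Supplementary Materials

Throughout, $\delta$ is large, and $c,C$ are positive constants that may change from line to line. We write $n_\theta=(\cos\theta,\sin\theta)$ and $n_\theta^\perp=(-\sin\theta,\cos\theta)$. Note that $Z^2/(2\sigma^2)=\delta$.

An agent accepted at height $a$ is misclassified with probability $g(-a-b(u))$. This satisfies
$$c\min\{1,e^{-a}\}\le g(-a-b(u))\le e^{-a-b(u)},\tag{1}$$
and it is asymptotic to the upper bound as $a\to\infty$, uniformly in $u$. A rejected agent is misclassified with probability $g(x_c+b(u))$.

## A Upper bounds

### A.1 A causal threshold

Fix $\varepsilon>0$, let $z=Z-2\sigma^2+\varepsilon$, and take $A=\{x_c\ge\delta-z\}$. By (1), false positives have probability at most $e^\varepsilon\Lambda$. Rejected agents have $x_c\le-z$, so false negatives have probability at most
$$Ce^{-z-z^2/(2\sigma^2)}\le Ce^{-\delta+Z-\varepsilon Z/\sigma^2}=o(\Lambda).$$
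This classifier is both causal and linear, and $\varepsilon$ is arbitrary. Hence
$$\max\{L^*,L_{\rm causal},L_{\rm lin}\}\le(1+o(1))\Lambda.\tag{2}$$

### A.2 Proof of Proposition 5.1

The classifier is a cylinder over a planar set, so we work in that plane. An agent starts at
$$x=W+(0,\langle v,m(U)\rangle),\qquad W\sim\mathcal N\big(0,\operatorname{diag}(\sigma^2,\rho^2\sigma^2)\big).$$
The variable $R=(W_1^2+W_2^2/\rho^2)^{1/2}$ has density $(t/\sigma^2)e^{-t^2/(2\sigma^2)}$. Thus agents with $R>Z$ contribute at most $e^{-\delta}$ to the loss.

Suppose $R\le Z$, so that $|x_c|\le Z$ and $|x|\le CZ$. Both points $(0,\pm(\delta-2\sigma^2))$ are accepted. The nearer one is at squared distance at most $Z^2+(\delta-2\sigma^2)^2<\delta^2$. The agent is therefore accepted at every budget $\delta'\ge\delta$.

Since $|x|<T$, its destination has the form $r(\varphi)n_\varphi$. By reflection, assume $\varphi\ge0$. If $\varphi>0$, the left derivative of $|r(\varphi)n_\varphi-x|^2$ at the chosen angle is nonpositive. This says
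$$\langle n_\varphi^\perp,x\rangle\ge r'(\varphi)\Big(1-\frac{\langle n_\varphi,x\rangle}{r(\varphi)}\Big)\ge\big(Zs(\varphi)N(\varphi)+K\big)\Big(1-\frac CZ\Big)\ge Zs(\varphi)N(\varphi)+\frac K2-C.$$
Here $C$ does not depend on $K$, because $r(\varphi)\ge\delta/2$ for large $\delta$.

Cauchy–Schwarz gives $\langle n_\varphi^\perp,x\rangle\le N(\varphi)R+C$. Since $N\le\max\{1,\rho\}$, a large enough constant $K$ forces $R\ge Zs(\varphi)+1$. So $Zs(\varphi)\le(R-1)_+$, which also holds when $\varphi=0$. The final height is
$$r(\varphi)\cos\varphi\ge T-\delta s(\varphi)^2\ge T-\frac{(R-1)_+^2}{2\sigma^2}.$$
By (1), the loss is at most
$$e^{-\delta}+Ce^{-T}\,\mathbb E\exp\big((R-1)_+^2/(2\sigma^2)\big).$$
The expectation is a finite constant, and $T=\delta-I(\rho)Z-O(1)$. ∎

## B A geometric certificate

The lower bound uses a curve of agents with the following properties.

**Definition B.1.** (Certificate) A certificate consists of a Lipschitz curve $\gamma=(-z,w):[0,\pi/2]\to\mathbb R^2$ with $w\ge0$, and a continuous function $\beta$ with $|\beta(\theta)|\le C\theta^2$, such that for all $0\le\varphi\le\theta\le\pi/2$:

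- **(C1)** $z(\theta)^2+w(\theta)^2/\rho^2\le s(\theta)^2$;
- **(C2)** $\langle n_\theta-n_\varphi,\gamma(\theta)\rangle\ge\beta(\theta)-\beta(\varphi)$;
- **(C3)** $\beta(\varphi)+\cos\varphi\ge\kappa$.

It is *strict* if $\beta(\varphi)+\cos\varphi\ge1+c\varphi^2$ for some $c>0$ and all $\varphi$.

**Lemma B.2.** (Existence) *A certificate exists for every $\rho>0$. A strict one exists when $\rho>\rho_*$.*

*Proof.* First let $\rho\le\rho_*$, so that $\kappa=I(\rho)$. Take
$$\beta=\beta_\rho,\qquad\gamma(\theta)=\frac{s(\theta)}{N(\theta)}\,(-\sin\theta,\ \rho^2\cos\theta).$$
Both are smooth, since $s(\theta)=\sqrt2\sin(\theta/2)$. Condition (C1) holds with equality, and $\langle n_\theta^\perp,\gamma(\theta)\rangle=\beta'(\theta)$.

**Condition (C3).** We have $\beta(\varphi)+\cos\varphi-I(\rho)=J(\cos\varphi)$, where $J(\tau)=\int_0^\tau(1-\sqrt{F_\rho})$. Since
$$F_\rho(\tau)-1=\frac{\tau\,((\rho^2-1)\tau-1)}{1+\tau},$$
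$J$ first increases and then possibly decreases. Also $J(0)=0$ and $J(1)=1-I(\rho)\ge0$. Hence $J\ge0$ on $[0,1]$.

**Condition (C2) for $\rho\le1$.** Here $F_\rho(\tau)=(1-(1-\rho^2)\tau^2)/(1+\tau)$ decreases in $\tau$. So $\sin\psi/\beta'(\psi)=F_\rho(\cos\psi)^{-1/2}$ decreases in $\psi$. Multiplying by $\cot\psi$ shows that $\cos\psi/\beta'(\psi)$ decreases too. Therefore
$$\frac{\langle n_\psi^\perp,\gamma(\theta)\rangle}{\beta'(\psi)}=\frac{z(\theta)\sin\psi+w(\theta)\cos\psi}{\beta'(\psi)}$$
decreases in $\psi$, and it equals $1$ at $\psi=\theta$. Integrating $\langle n_\psi^\perp,\gamma(\theta)\rangle\ge\beta'(\psi)$ over $[\varphi,\theta]$ gives (C2).

**Condition (C2) for $1<\rho\le\rho_*$.** Fix $\varphi$, and let $D(\theta)$ be the left side of (C2) minus the right side. Direct computation gives
$$\gamma=s\,(Nn_\theta^\perp-N'n_\theta),\qquad N+N''=\rho^2/N^3,\qquad s/s'=2\tan(\theta/2).$$
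It follows that $\gamma'=s'N\,(n_\theta^\perp-Gn_\theta)$, where
$$G=\frac{N'}N+\frac{s\rho^2}{s'N^4}=\frac{\tan(\theta/2)}{N^4}\Big[2\rho^2-(\rho^2-1)\cos\theta\,(1+\cos\theta)N^2\Big].$$
Hence
$$D'(\theta)=\langle n_\theta-n_\varphi,\gamma'(\theta)\rangle=s'N\sin(\theta-\varphi)\Big(1-G(\theta)\tan\frac{\theta-\varphi}2\Big).$$
As $\rho>1$, $N$ decreases in $\theta$. The square bracket in $G$ and its positive prefactor therefore both increase. Once $G$ is positive, it stays positive and increases. So $D'$ changes sign at most once on $(\varphi,\pi/2)$, from positive to negative.

Finally, $D(\varphi)=0$, and $\gamma(\pi/2)=(-1,0)$ gives $D(\pi/2)=J(\cos\varphi)\ge0$. Thus $D\ge0$ on $[\varphi,\pi/2]$.

**The case $\rho>\rho_*$.** Let $\gamma_*=(-z_*,w_*)$, $\beta_*$ and $J_*$ be the objects above for $\rho_*$. The function $z_*=s/\sqrt{1+\rho_*^2\cot^2\theta}$ increases from $0$ to $1$. With $\alpha=(\rho^2-\rho_*^2)^{1/2}$ and a small $\eta>0$, define
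$$\gamma=\big(-\sqrt{1-\eta^2}\,z_*,\ w_*+\eta\alpha z_*\big),$$
$$\beta(\theta)=\beta_*(\theta)+\eta\alpha\int_0^\theta z_*(\psi)\cos\psi\,d\psi-\eta^2(1-\cos\theta).$$
Cauchy–Schwarz gives $(w_*+\eta\alpha z_*)^2/\rho^2\le w_*^2/\rho_*^2+\eta^2z_*^2$, which proves (C1). Since $1-\sqrt{1-\eta^2}\le\eta^2$,
$$\langle n_\theta-n_\varphi,\gamma(\theta)-\gamma_*(\theta)\rangle\ge-\eta^2(\cos\varphi-\cos\theta)+\eta\alpha\int_\varphi^\theta z_*(\psi)\cos\psi\,d\psi.$$
Adding (C2) for $\rho_*$ proves (C2).

For strictness, which implies (C3), write
$$\frac{\beta(\varphi)+\cos\varphi-1}{1-\cos\varphi}=\frac{J_*(\cos\varphi)}{1-\cos\varphi}+\frac{\eta\alpha\int_0^\varphi z_*(\psi)\cos\psi\,d\psi}{1-\cos\varphi}-\eta^2.$$
The first two terms are nonnegative. Since $J_*(1)=0$, the first tends to $-J_*'(1)=\rho_*/\sqrt2-1>0$ as $\varphi\to0$. So it is at least some $c_0>0$ on an interval $(0,\varphi_0]$. On $[\varphi_0,\pi/2]$ the second term is at least $c_1\eta$. Neither constant depends on $\eta$, so for small $\eta$ the sum is bounded below by a positive constant. ∎

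## C Lower bounds

Fix a value $u$ of the latent variable, and let $L_u(A)$ be the loss conditional on $U=u$. Translate the spurious coordinates so that $m(u)=0$. The feature density is then proportional to $e^{-R(x)^2/(2\sigma^2)}$, for the norm $R$ given by
$$R(x)^2=x_c^2+\sigma^2x_s^\top\Sigma^{-1}x_s\le x_c^2+|x_s|^2/\rho^2.$$
Fix $B\ge\sup|b|$ and $\varepsilon\in(0,1]$, and put
$$t_0=Z-2\sigma^2-\varepsilon.$$
Constants and $o(1)$ terms may depend on the model, $B$ and $\varepsilon$. They are uniform in $A$ and $u$.

We will use one consequence of (1) several times. If a $1-o(1)$ fraction of agents are accepted at height at most $a_\delta+o(1)$, where $a_\delta\to\infty$, then
$$L_u(A)\ge(1-o(1))\,e^{-b(u)-a_\delta}.\tag{3}$$

### C.1 Witnesses

**Lemma C.1.** (Witness) *Under any $L_p$ cost, suppose $L_u(A)\le e^{-T}$ with $T\ge\delta-Z-B$. Let $1\le t\le t_0$ and $R(x)\le t$. Then some agent $\tilde x$ with $|\tilde x-x|\le1/t$ is accepted at height at least*
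$$\max\Big\{Z,\ T-\frac{t^2}{2\sigma^2}-Ct\Big\}.$$

*Proof.* On the ball of radius $1/t$ around $x$ we have $R^2\le t^2+C$. The ball therefore has probability at least $c\,t^{-k-1}e^{-t^2/(2\sigma^2)}$. Some agent in it has error probability at most
$$E(t)=Ct^{k+1}e^{t^2/(2\sigma^2)-T}.$$
Since $t_0^2/(2\sigma^2)=\delta-2Z-\varepsilon Z/\sigma^2+O(1)$, we have $E(t)\le E(t_0)=o(e^{-Z})$.

A rejected agent in the ball has height at least $-Z-1$, so its error probability is at least $ce^{-Z}$. Our agent is thus accepted. Both height bounds follow from (1). ∎

We call $\tilde x$ a witness for $(x,t)$. Under Euclidean cost, a witness for $(0,1)$ travels at least $T-C$ to its nearest point of $A$. Hence
$$\operatorname{dist}(0,A)\ge T-C.\tag{4}$$

### C.2 Every good classifier accepts a point near the causal axis

Write a nonzero point of nonnegative height as $q=r(\cos\varphi,v\sin\varphi)$, with $r=|q|$, $|v|=1$ and **angle** $\varphi\in[0,\pi/2]$.

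**Proposition C.2.** (Structure of good classifiers) *Let $T=\delta-\kappa Z-B$, and suppose $L_u(A)\le e^{-T}$. Then $A$ contains a point $q_*$ with angle $O(1/Z)$ and $|q_*|\le T+O(1)$. If $\rho>\rho_*$, then also $|q_*|\le\delta-t_0+o(1)$.*

*Proof.* Take a certificate from Lemma B.2, strict if $\rho>\rho_*$. We will choose a constant $M\ge4\sigma^2+2$ and then a constant $K>0$. In this proof $C$ depends on neither, although the required size of $\delta$ may.

On $A_+=A\cap\{q_c\ge0\}$ define
$$S(q)=r-Z\beta(\varphi)+K\varphi.$$
By Lemma C.1 and (4), the closed set $A_+$ is nonempty and avoids the origin. The function $S$ is continuous on it and tends to infinity with $r$. Let $q_*$ be a minimizer.

**Step 1: the minimum is small.** Let $\tilde x$ be a witness for $((-t_0,0),t_0)$. Let its destination $q\in A_+$ have norm $r$ and angle $\varphi$. Then
$$\delta\ge|q-\tilde x|\ge\langle q/r,\,q-\tilde x\rangle\ge r+t_0\cos\varphi-1/t_0.$$
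Therefore
$$S(q_*)\le S(q)\le\delta-Z\big(\beta(\varphi)+\cos\varphi\big)+K\varphi+2\sigma^2+\varepsilon+1/t_0.$$
By (C3),
$$S(q_*)\le T+C+2K.\tag{5}$$
For a strict certificate, the inequality $K\varphi-cZ\varphi^2\le K^2/(4cZ)$ gives
$$S(q_*)\le\delta-t_0+o(1).\tag{6}$$

**Step 2: if the minimizer has a large angle, a witness chooses a smaller one.** From now on write $q_*=rn$, with $n=(\cos\varphi,v\sin\varphi)$. Suppose, for a contradiction, that $Z\varphi>\max\{2M,K\}$. Then (5) and $|\beta(\varphi)|\le C\varphi^2$ give
$$r\le T+CZ\varphi.$$
Define
$$\theta=\varphi-M/Z\ge\varphi/2,\qquad x=Z\big(-z(\theta),\,w(\theta)v\big),\qquad t=Zs(\theta).$$
By (C1), $R(x)\le t$. Since $s(0)=0$, $s(\pi/2)=1$ and $1/2\le s'\le1$,
$$1\le Z\varphi/4\le t\le Z\varphi,\qquad t\le Z-M/2\le t_0.$$
So there is a witness $\tilde x$ for $(x,t)$, and $|\tilde x|\le CZ\varphi$. Write its destination as $q'=r'n'\in A_+$, with $n'=(\cos\varphi',v'\sin\varphi')$.

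As $q'$ is a nearest accepted point to $\tilde x$,
$$r'\le r+2|\tilde x|\le T+CZ\varphi.$$
Lemma C.1 gives $r'\cos\varphi'\ge T-\delta s(\theta)^2-CZ\varphi$. Also $r'\ge\delta-2Z$ by (4). Combining these bounds,
$$1-\cos\varphi'\le\frac{\delta s(\theta)^2+CZ\varphi}{\delta-2Z}\le1-\cos\theta+\frac{C\varphi}Z.$$
On the other hand, $\cos\theta-\cos\varphi\ge(M/Z)\sin\theta\ge M\varphi/(\pi Z)$. Fix $M$ with $M/\pi\ge C+1$. Then $\cos\varphi'-\cos\varphi\ge\varphi/Z$, so $\varphi'<\varphi$. Since $\cos\varphi'-\cos\varphi\le\varphi(\varphi-\varphi')$, we obtain
$$d:=\varphi-\varphi'\ge1/Z.\tag{7}$$

**Step 3: its destination has a smaller value of $S$.** Expand $|q_*-\tilde x|^2\ge|q'-\tilde x|^2$ using the identity
$$2(rn-r'n')=(r+r')(n-n')+(r-r')(n+n').$$
After division by $r+r'$, this gives
$$(r-r')(1-\zeta)\ge\langle n-n',\tilde x\rangle,\qquad\zeta=\frac{\langle n+n',\tilde x\rangle}{r+r'},\qquad|\zeta|\le\frac CZ.\tag{8}$$

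We bound the right side from below. Since $|n-n'|\le2\varphi$ and $|\tilde x-x|\le4/(Z\varphi)$, replacing $\tilde x$ by $x$ changes it by at most $8/Z$, which is at most $8d$ by (7). Since $w\ge0$ and $\langle v,v'\rangle\le1$,
$$\langle n-n',x\rangle\ge Z\langle n_\varphi-n_{\varphi'},\gamma(\theta)\rangle.$$
Finally, $|\gamma(\theta)-\gamma(\varphi)|\le CM/Z$ and $|n_\varphi-n_{\varphi'}|\le d$. So the right side of (8) is at least
$$H:=Z\langle n_\varphi-n_{\varphi'},\gamma(\varphi)\rangle-CMd.$$
We have $|H|\le CZd$ once $Z\ge M$. Hence $r-r'\ge H/(1-\zeta)\ge H-Cd$. By (C2),
$$r-r'\ge Z\big(\beta(\varphi)-\beta(\varphi')\big)-CMd.$$
Thus $S(q_*)-S(q')\ge(K-CM)d$. Fixing $K>CM$ contradicts the minimality of $q_*$.

The angle of $q_*$ is therefore at most $\max\{2M,K\}/Z$. It follows that $|q_*|=S(q_*)+O(1/Z)$, and (5) and (6) complete the proof. ∎

### C.3 Proofs of the theorems

**Proof of Theorem 4.3.** Let $T=\delta-\kappa Z-B$. Suppose first that $L_u(A)\le e^{-T}$, and take $q_*$ from Proposition C.2. A $1-o(1)$ fraction of agents satisfy $|x|\le\sqrt Z$. For them, (4) and the bound on the angle give
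$$|q_*-x|\le|q_*|-\Big\langle\frac{q_*}{|q_*|},x\Big\rangle+\frac{|x|^2}{2|q_*|}\le|q_*|-x_c+o(1)<\delta.$$
These agents are accepted and travel at most $|q_*-x|$, so they end at height at most $|q_*|+o(1)$. By (3),
$$L_u(A)\ge c\,e^{-\delta+\kappa Z},\tag{9}$$
and, when $\rho>\rho_*$,
$$L_u(A)\ge(1-o(1))\,e^{-b(u)-\delta+t_0}.\tag{10}$$
If instead $L_u(A)>e^{-T}$, both bounds hold directly, because $B\ge\sup|b|$.

Averaging (9) over $u$ gives $L^*\ge ce^{-\delta+\kappa Z}$. Proposition 5.1 matches this for $\rho\le\rho_*$, and (2) matches it for $\rho>\rho_*$.

For $\rho>\rho_*$, averaging (10) gives $L^*\ge(1-o(1))e^{-\varepsilon}\Lambda$ for every $\varepsilon\in(0,1]$. With (2), we obtain $L^*\sim L_{\rm causal}\sim\Lambda$, which is part 1.

The loss of a causal classifier does not depend on $\Sigma$. Hence $L_{\rm causal}\sim\Lambda$ for every $\rho$, and part 2 follows. ∎

**Proof of Theorem 4.1.** Only the lower bound for halfspaces remains. Let $A=\{x:\langle n,x\rangle\ge r\}$ with $|n|=1$, and let $\tau$ be the causal coordinate of $n$. It suffices to prove (10). As above, we may assume $L_u(A)\le e^{-T}$, now with $T=\delta-Z-B$.

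A witness for $(0,1)$ moves at most $\delta$ along $n$ and reaches height at least $T-C$. Hence $\tau\ge1-C/Z$. A witness for $((-t_0,0),t_0)$ is accepted, so $r\le\delta-t_0\tau+o(1)$.

An agent with $|x|\le Z^{1/4}$ starts outside $A$ by (4), and is within distance $\delta$ of it. It ends at height
$$x_c+\tau\big(r-\langle n,x\rangle\big)\le\tau r+\sqrt{1-\tau^2}\,|x|\le\tau(\delta-t_0\tau)+o(1)\le\delta-t_0+o(1).$$
The last step uses $\delta\ge2t_0$ and $\tau\le1$. Now (3) gives (10). ∎

## D Other norms

**Proof of Proposition 5.2, part 1.** The upper bound is (2). For the lower bound, use the setup of Appendix C. We may again assume $L_u(A)\le e^{-T}$ with $T=\delta-Z-B$.

Let $|x|\le Z^{1/4}$, and put $x^\circ=(-t_0+\varepsilon,x_s)$. Then $R(x^\circ)^2\le(t_0-\varepsilon)^2+C\sqrt Z\le t_0^2$. A witness for $(x^\circ,t_0)$ provides $q\in A$ with $q_c\ge Z$ and $\|q-x^\circ\|_1\le\delta+o(1)$. Since $x^\circ_c\le x_c\le q_c$,
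$$\|q-x\|_1=\|q-x^\circ\|_1-(x_c-x^\circ_c)\le\delta-t_0+\varepsilon-x_c+o(1)<\delta.$$
So $x$ is accepted at height at most $\delta-t_0+\varepsilon+o(1)$. Apply (3), average over $u$, and let $\varepsilon\to0$. ∎

**Proof of part 2.** Let $\ell=(1-2^{-p})^{1/p}$, with $\ell=1$ for $p=\infty$. Accept exactly the three points
$$q_0=(T,0),\qquad q_\pm=r\,(\tfrac12,\pm\ell),\qquad\text{where } T=\delta-Z+\tfrac{\omega}{20}Z,\quad r=\delta-Z+\tfrac{19\omega}{20}Z.$$
The $L_p$ norm is differentiable at $(1,0)$ with gradient $(1,0)$. It is differentiable at $(\frac12,\pm\ell)$ with gradient $(1-\omega,\pm\ell')$, for some $0<\ell'\le1$.

Define $R$ as in Appendix A.2. Uniformly over agents with $R\le Z$, homogeneity of the norm gives
$$\|q_0-x\|_p=T-x_c+o(Z),\qquad\min_\pm\|q_\pm-x\|_p=r-(1-\omega)x_c-\ell'|x_s|+o(Z).$$
The second quantity is at most $\delta-\omega Z/20+o(Z)$, so all these agents are accepted. Such an agent chooses $q_\pm$ only if
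$$0.9\,\omega Z-o(Z)\le\omega|x_c|+|x_s|\le1.1\,\omega R+C.$$
This forces $R\ge0.8Z$, an event of probability $e^{-0.64\delta}$. By (1), the loss is at most
$$e^{-\delta}+Ce^{-T}+Ce^{-0.64\delta-r/2}=O(e^{-T})=O\big(\Lambda e^{-\omega Z/20}\big).\qquad∎$$

## E Incentive alignment

**Proof of Proposition 6.1.** By Theorem 4.3, $L(A_\delta;\delta)\le e^{-\delta+\kappa Z+B}$ for a large enough constant $B$. So for each $\delta$, some $u$ satisfies the hypothesis of Proposition C.2. That proposition and (4) give
$$\operatorname{dist}\big((0,m(u)),A_\delta\big)=\delta-\kappa Z+O(1).$$
The map $x\mapsto(\delta-\operatorname{dist}(x,A_\delta))_+$ is 1-Lipschitz, and $\mathbb E|X-(0,m(u))|$ is bounded uniformly in $u$. Hence $V(A_\delta)=\kappa Z+O(1)$.

For causal classifiers, neither the loss nor the utility depends on $\Sigma$. We may therefore take $\rho>\rho_*$, where $L_{\rm causal}\sim L^*$ and $\kappa=1$, and apply the first claim. The final identity follows from Theorems 4.1 and 4.3. ∎
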